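# MODELS ON WHICH UNIFORMLY PREGAUSSIAN CLASSES ARE UNIFORM DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

Let $\mathscr P$ be a family of probability measures. A class of functions is $\mathscr P$-uniformly pregaussian if its Brownian bridges are bounded and continuous uniformly over $\mathscr P$. It is $\mathscr P$-uniform Donsker if, in addition, its empirical processes converge uniformly over $\mathscr P$. Giné and Zinn showed that the two notions agree when $\mathscr P$ consists of all measures. We determine all convex $\mathscr P$ for which they agree on countable classes. For classes with a given uniformly square integrable envelope, this happens exactly when the empirical measure is dominated by a fixed multiple of a member of $\mathscr P$, up to a remainder of order $n^{-1/2}$. For classes of sets, it happens exactly when no set of upper probability at most $n^{-1/2}$ can capture more than $O(\sqrt n)$ observations on average. When a condition fails, we construct a uniformly pregaussian class whose empirical processes are unbounded in probability. The two conditions are different, even for bounded classes. For bounded classes and a single measure on a Polish space, both say that the measure is discrete and its $k$th largest atom is $O(k^{-2})$.

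*AMS subject classifications.* Primary 60F17; secondary 60B12, 60G15, 62G30.

*Key words and phrases.* Empirical process, pregaussian class, uniform Donsker class, upper probability.

## 0. Introduction

Sheehy and Wellner (1992) proved that a class with a $\mathscr P$-uniformly square integrable envelope is $\mathscr P$-uniform Donsker if and only if it is uniformly pregaussian and uniformly asymptotically equicontinuous. For the family of all probability measures, Giné and Zinn (1991) proved that the second requirement is redundant. For a single nonatomic measure it is well known not to be. We ask for which families it can be dropped. We answer this for convex families and countable classes, both of functions and of sets.

Earlier work on the gap between the two properties is mostly concerned with the class. For one measure $P$, Giné and Zinn (1984) and Talagrand (1987, 1988) identified the random conditions that a pregaussian class must satisfy to be Donsker. The gap closes in spaces of cotype 2 [Ledoux and Talagrand (1991), Chapter 10], but not for certain Besov balls [Nickl (2006)]. Mendelson and Zinn (2006) and Radulović and Wegkamp (2009) close it by changing the estimator. Lin and Han (2026) use domination of measures to transfer limit theorems between $P$ and a resampling law. The closest result about the measure is the Borisov–Durst theorem [Dudley (1999), Section 7.3]: the class of all subsets of $\mathbb N$ is $P$-Donsker exactly when $\sum_k\sqrt{P\{k\}}<\infty$. We know of no earlier characterization of the families for which the Gaussian condition suffices.

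The lower bounds are the main point. A Gaussian vector with very small variances still has occasional coordinates as large as an isolated observation. So it is not evident that Gaussian bounds can control a sample only by dominating it. We show that these large coordinates are themselves dominated by a much smaller sample. This permits an induction on the sample size, with a new test class at each step.

Section 1 states the two characterizations and separates them by an example. Section 2 evaluates them for particular models. One of these, defined by half-space probabilities in $R^d$, has the property exactly when $d\le3$. Sections 3 and 4 contain the proofs of necessity and sufficiency.

## 1. Giné–Zinn models $\mathscr P$

Let $\mathscr P$, the *model*, be a nonempty family of probability measures on $(A,\mathbb A)$. All classes are countable and consist of measurable functions, and sets are identified with their indicators. Fix a measurable $F:A\to[0,\infty)$ with

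$$\lim_{\lambda\to\infty}\sup_{P\in\mathscr P}PF^21_{[F>\lambda]}=0,\tag{1.1}$$

and choose $M\ge1$ with $\sup_PPF^2\le M^2$. For classes of sets, $F=M=1$.

Write $\mathbb P_n$ for the empirical measure of an iid sample from $P$, and $\mathbb X_n^P=\sqrt n(\mathbb P_n-P)$. For a finite measure $\nu$, let $W_\nu$ be the centered Gaussian process with covariance $\nu(fg)$. Let $G_P$ be the $P$-Brownian bridge, so that $W_P=G_P+\xi P$ with $\xi$ an independent standard normal variable. Put $e_P^2(f,g)=P(f-g)^2$, $\rho_P^2(f,g)=\operatorname{Var}_P(f-g)$ and

$$\mathscr F'(\delta,d)=\{f-g:f,g\in\mathscr F,\ d(f,g)\le\delta\}.$$

With $\|\cdot\|_{\mathscr F}$ the supremum norm over $\mathscr F$, set

$$\beta(\mathscr F)=\sup_{n\ge1}\sup_{P\in\mathscr P}E\|\mathbb X_n^P\|_{\mathscr F},\qquad\gamma(\mathscr F)=\sup_{P\in\mathscr P}E\|W_P\|_{\mathscr F}.$$

**Definition 1.1.** We write $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ if $\sup_PE\|G_P\|_{\mathscr F}<\infty$ and $\sup_PE\|G_P\|_{\mathscr F'(\delta,\rho_P)}\to0$ as $\delta\downarrow0$. We write $\mathscr F\in\mathrm{CLT}_u(\mathscr P)$ if, in addition, the dual bounded Lipschitz distance between $\mathbb X_n^P$ and $G_P$ tends to $0$ uniformly in $P\in\mathscr P$.

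Suppose $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ has envelope $F$. Then $\gamma(\mathscr F)<\infty$ and

$$\omega(\delta)\equiv\sup_{P\in\mathscr P}E\|W_P\|_{\mathscr F'(\delta,e_P)}\to0\quad\text{as }\delta\downarrow0.\tag{1.2}$$

We use two results of Sheehy and Wellner (1992). Their Theorem 2.1 gives $\mathscr F\in\mathrm{CLT}_u(\mathscr P)$ provided that, for each $\varepsilon>0$,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathscr P}\Pr\{\|\mathbb X_n^P\|_{\mathscr F'(\delta,\rho_P)}>\varepsilon\}=0.\tag{1.3}$$

Their Lemma 5.1 says that the logarithms of the $\rho_P$-covering numbers of $\mathscr F$ at scale $\delta$ are $o(\delta^{-2})$, uniformly in $P$. Subdivide further according to the value of $Pf\in[-M,M]$. Then, for each $P\in\mathscr P$, the class splits into at most $k(\delta)<\infty$ pieces of $e_P$-diameter at most $\delta$, where

$$\delta^2\log k(\delta)\to0\quad\text{as }\delta\downarrow0.\tag{1.4}$$

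Our conditions involve only $\mathscr P$ and $F$. Below, $\pi$ ranges over finite measurable partitions of $A$, and $F_B=\inf_BF$.

**Definition 1.2.** For $C>0$, the *undominated mass* is

$$D_n(C)=\sup_{P\in\mathscr P}\sup_\pi E_P\inf_{Q\in\mathscr P}\sum_{B\in\pi}F_B\big(\mathbb P_n(B)-CQ(B)\big)^+.$$

If $\nu\le\mathbb P_n$ and $\nu\le CQ$ for some $Q\in\mathscr P$, then the infimum is at most $(\mathbb P_n-\nu)F$ for every $\pi$. Thus $D_n(C)$ measures how much of the sample must be discarded before the model dominates the rest.

**Definition 1.3.** Let $\overline{\mathscr P}(H)=\sup_{Q\in\mathscr P}Q(H)$ be the upper probability of $H$, and let

$$S_n=\sup_{P\in\mathscr P}\sup_\pi E_P\max\big\{\mathbb P_n(H):H\in\sigma(\pi),\ \overline{\mathscr P}(H)\le n^{-1/2}\big\}.$$

**Theorem 1.1.** *Suppose that $\mathscr P$ is convex and (1.1) holds. The following are equivalent.*

(A) *Every countable $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ with envelope $F$ belongs to $\mathrm{CLT}_u(\mathscr P)$.*

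(B) *Every such class satisfies $\lim_{\lambda\to\infty}\limsup_n\sup_{P\in\mathscr P}\Pr\{\|\mathbb X_n^P\|_{\mathscr F}>\lambda\}=0$.*

(C) *$\sup_n\sqrt n\,D_n(C)<\infty$ for some $C$.*

(D) *There is a $K$ such that $\beta(\mathscr F)\le K\{\gamma(\mathscr F)+\gamma(\mathscr F)^{1/2}\}$ for every countable $\mathscr F$ with envelope $F$.*

*If they fail, there are a countable $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ with envelope $F$, integers $n_j\to\infty$ and $P_j\in\mathscr P$ such that $\|\mathbb X_{n_j}^{P_j}\|_{\mathscr F}\to\infty$ in probability.*

**Theorem 1.2.** *Suppose that $\mathscr P$ is convex. The following are equivalent.*

(A′) *Every countable class of sets in $\mathrm{PG}_u(\mathscr P)$ belongs to $\mathrm{CLT}_u(\mathscr P)$.*

(B′) *Every such class satisfies the boundedness condition in* (B).

(C′) *$\sup_n\sqrt n\,S_n<\infty$.*

*If they fail, the last assertion of Theorem 1.1 holds with a class of sets.*

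**Proof of Theorems 1.1 and 1.2.** The scheme is

$$(\mathrm C)\Rightarrow(\mathrm A)\Rightarrow(\mathrm B)\Rightarrow(\mathrm C),\qquad(\mathrm C)\Rightarrow(\mathrm D)\Rightarrow(\mathrm B),\qquad(\mathrm C')\Rightarrow(\mathrm A')\Rightarrow(\mathrm B')\Rightarrow(\mathrm C').$$

Markov's inequality shows that (D) implies (B). Testing against $x\mapsto(\|x\|_{\mathscr F}-\lambda)^+\wedge1$ shows that (A) implies (B) and that (A′) implies (B′). Section 3 proves the necessity of (C) and (C′), together with the final assertions. Section 4 proves their sufficiency. □

We call $\mathscr P$ a *Giné–Zinn model for functions* if (A) holds with $F=1$, and *for sets* if (A′) holds. The family of all measures has $D_n(1)=0$. The property for functions implies the property for sets, but the converse is false.

**Theorem 1.3.** *Let $\mu$ be Lebesgue measure on $[0,1]$. Let $\mathscr P$ be the convex hull of $\mu$ and the laws $x\delta_x+(1-x)\delta_0$, $0<x\le1$. Then $\mathscr P$ is a Giné–Zinn model for sets, but not for functions.*

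**Proof.** Let $n\ge2$ and $u=n^{-1/2}$. If $\overline{\mathscr P}(H)\le u$, then $H\subset(0,u]$. Since $P(0,u]\le u$ for all $P\in\mathscr P$, we get $S_n\le u$. So (C′) holds.

Now sample from $\mu$. Partition $[0,1]$ into $\{0\}$ and the intervals $((j-1)/m,j/m]$. Let $h=\min(1,um/j)$ on the $j$th interval if it contains an observation, and let $h=0$ elsewhere. Then $xh(x)\le u$ and $\mu h\le n/m$. For large $m$, therefore, $Qh\le u$ for all $Q\in\mathscr P$. The infimum in Definition 1.2 is then at least $\mathbb P_nh-Cu$. As $m\to\infty$, $E\mathbb P_nh\to u(1+\log(1/u))$. Hence

$$\sqrt n\,D_n(C)\ge1+\tfrac12\log n-C,$$

and (C) fails. □

The implications (C)⇒(A) and (B′)⇒(C′) do not use convexity, but convexity cannot simply be omitted. Let $\mathscr P$ consist of $\mu$ and all point masses. Then (C′) holds trivially. However, $\mathrm{PG}_u(\mathscr P)=\mathrm{PG}_u(\{\mu\})$, so (A′) fails by Corollary 2.1 below. We do not have an exact criterion for nonconvex models.

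## 2. Applications to particular models

Except in Corollary 2.4, we take $F=1$.

**Lemma 2.1.** *If* (C′) *holds, there is a $K$ such that*

$$\sum_jP(B_j)\le K\max_j\overline{\mathscr P}(B_j)^{1/2}$$

*for all $P\in\mathscr P$ and all finite disjoint families of measurable sets $B_j$.*

**Proof.** Put $m=\sum_jP(B_j)$ and $t=\max_j\overline{\mathscr P}(B_j)$. Suppose that $t>0$ and $r=m/\sqrt t\ge64$. Take $n=\lceil1/(m\sqrt t)\rceil$ and $\ell=\lfloor1/(t\sqrt n)\rfloor$. Then $nt\le2/r$, so $\ell\ge r\sqrt n/4$. Also $nm\ge\sqrt{rn}\ge8$.

By Chebyshev's inequality, with probability at least $1/2$ there are at least $nm/2$ observations in $\bigcup_jB_j$. In that event some union of at most $\ell$ of the $B_j$ contains at least $\sqrt{rn}/2$ observations. Its upper probability is at most $\ell t\le n^{-1/2}$. Hence $\sqrt nS_n\ge\sqrt r/4$, which bounds $r$. □

**Proposition 2.1.** *Let $A_1,A_2,\dots$ be a finite or countable partition of $A$ into nonempty measurable sets, and let $v_1\ge v_2\ge\dots>0$. Suppose that $\mathscr P$ is convex and that:*

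(i) *$Q(A_k)\le v_k$ for all $k$ and all $Q\in\mathscr P$.*

(ii) *For some $b$, each measure $\nu$ with $\nu(A_k)\le v_k$ for all $k$ satisfies $\nu\le bQ$ for some $Q\in\mathscr P$.*

*Then $\mathscr P$ is a Giné–Zinn model for functions if and only if it is one for sets, and this holds if and only if $\sup_kk^2v_k<\infty$.*

**Proof.** Suppose $v_k=O(k^{-2})$. Let $\nu$ be the restriction of $\mathbb P_n$ to the cells where $Y_k\equiv\mathbb P_n(A_k)\le2v_k$. By (ii), $\nu\le2bQ$ for some $Q\in\mathscr P$. By (i),

$$Y_k1_{[Y_k>2v_k]}\le2(Y_k-EY_k)^2/v_k.$$

So the expected discarded mass is at most $\sum_k\min(v_k,2/n)=O(n^{-1/2})$. This is (C).

Conversely, suppose (C′) holds. By (ii), some $P\in\mathscr P$ has $P(A_k)\ge v_k/b$ for all $k$. Lemma 2.1 gives $\sum_{v_k\le t}v_k\le bK\sqrt t$. Thus at most $2bKt^{-1/2}$ of the $v_k$ lie in $(t/2,t]$. Summing over dyadic $t$ gives $v_k=O(k^{-2})$. □

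**Corollary 2.1.** *Let $P$ be a Borel law on a Polish space. Every countable, uniformly bounded, $P$-pregaussian class is $P$-Donsker if and only if $P$ is discrete and its $k$th largest atom is $O(k^{-2})$. The same criterion holds for countable classes of sets.*

**Proof.** A nonatomic part can be cut into arbitrarily small pieces, so Lemma 2.1 excludes it. If $P$ is discrete, discard a null set and apply Proposition 2.1 to the atoms. □

Thus the $\ell^1$ condition on $(\sqrt{P\{k\}})$ in the Borisov–Durst theorem is replaced by a weak-$\ell^1$ condition. The exponent $2$ also produces thresholds in continuous models.

**Corollary 2.2.** *Let $\mu$ be uniform on the open unit ball $A$ of $R^d$, and let $\kappa>1$. Let $\mathscr P$ consist of the laws $Q$ on $A$ with $Q(H)\le\kappa\mu(H)$ for every closed half-space $H$. Then $\mathscr P$ is a Giné–Zinn model, for functions or for sets, if and only if $d\le3$.*

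**Proof.** Constants here depend only on $d$ and $\kappa$. A cap of height $h\le1$ has $\mu$-measure of order $h^{(d+1)/2}$.

Let $\{|x|<3/4\}$ be the cell of level $0$. For $j\ge1$, take a maximal $2^{-j}$-separated subset of the unit sphere. Divide the shell $4^{-j-1}<1-|x|\le4^{-j}$ according to the point of this subset nearest to $x/|x|$. This gives $\asymp2^{j(d-1)}$ cells of level $j$, each inside a cap of height $2\cdot4^{-j}$. So (i) holds with weight $K2^{-j(d+1)}$ at level $j$.

Let $\nu$ be bounded by these weights. Consider a cap $H$ of height $h\in(4^{-i-1},4^{-i}]$, where $i\ge1$. It meets only cells of levels $j\ge i$, and the directions of its points are within $\sqrt{2h}$ of its axis. It therefore meets $O(2^{(j-i)(d-1)})$ cells of level $j$, and

$$\nu(H)\le K'\sum_{j\ge i}2^{(j-i)(d-1)}2^{-j(d+1)}\le K''\mu(H).$$

The weights are summable, so after enlarging $K''$ the same bound holds for larger caps. For $b=K''\max\{1,(\kappa-1)^{-1}\}$, the law $Q=\nu/b+(1-\nu(A)/b)\mu$ belongs to $\mathscr P$. This proves (ii).

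Finally, $v_k\asymp k^{-(d+1)/(d-1)}$ if $d\ge2$, and $v_k$ decays geometrically if $d=1$. Apply Proposition 2.1. □

**Corollary 2.3.** *Let $\mu$ be a nonatomic law on a Polish space. Let $\phi\ge0$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. For $r>0$, the $\phi$-divergence ball $\{Q:D_\phi(Q\|\mu)\le r\}$ is a Giné–Zinn model, for functions or for sets, if and only if $\phi'(\infty)\equiv\lim_{s\to\infty}\phi(s)/s$ is finite.*

**Proof.** If $\phi'(\infty)<\infty$, the divergence of $(1-c)\mu+c\mathbb P_n$ is $\phi(1-c)+c\phi'(\infty)$. This is at most $r$ for small $c$, and then $D_n(1/c)=0$. Otherwise the densities in the ball are uniformly integrable. A partition into sets of small $\mu$-measure then violates the conclusion of Lemma 2.1. □

Hellinger balls about $\mu$ thus have the property, and Kullback–Leibler balls do not. Our last application allows unbounded envelopes. For moment models it replaces the entropy hypothesis of Sheehy and Wellner's Theorem 2.3 by a necessary and sufficient one.

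**Corollary 2.4.** *Let $\psi\ge0$ be measurable, with $\psi(x_0)<1$ for some $x_0$, and let $\mathscr P=\{P:P\psi\le1\}$. Then* (A)–(D) *hold for every $F$ satisfying (1.1).*

**Proof.** Discard observations in decreasing order of $\psi$ until the remaining part $\nu$ of $\mathbb P_n$ has $\nu\psi\le3$. Let $T$ be the number discarded.

For $k\ge9$, put $\zeta_i=\min(1,\sqrt k\,\psi(X_i)/n)$. If $T>k$, then $\sum_i\zeta_i>3\sqrt k$, whether or not more than $k$ of the $\zeta_i$ equal $1$. Since $E\exp\sum_i\zeta_i\le\exp((e-1)\sqrt k)$, we have $\Pr\{T>k\}\le e^{-\sqrt k}$. So $ET$ is bounded by an absolute constant.

With $c=(1-\psi(x_0))/3$, the law $c\nu+(1-c\nu(A))\delta_{x_0}$ lies in $\mathscr P$. By the Cauchy–Schwarz inequality,

$$D_n(1/c)\le\sup_PE(\mathbb P_n-\nu)F\le M\sup_P(ET/n)^{1/2}.\qquad\square$$

## 3. Proofs for Section 1: The lower bounds

We first reduce the construction to finite classes.

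**Lemma 3.1.** *One of the following alternatives holds.*

(i) *There are $\varepsilon_0\in(0,1]$ and $K_0$ such that $\beta(\mathscr F)\le K_0$ for every finite $\mathscr F$ with envelope $F$ and $\gamma(\mathscr F)\le\varepsilon_0$.*

(ii) *There is a class as in the last assertion of Theorem 1.1.*

*The same is true with all classes restricted to classes of sets.*

**Proof.** If (i) fails, choose finite classes $\mathscr F_j$ with $\gamma(\mathscr F_j)\le2^{-j}$, and $n_j,P_j$ with $E\|\mathbb X_{n_j}^{P_j}\|_{\mathscr F_j}>j$. This expectation is at most $2M\sqrt{n_j}$, so $n_j\to\infty$. By the Efron–Stein inequality, the variance of the norm is at most $2M^2$. Hence the norms tend to infinity in probability.

It remains to check that $\mathscr F=\bigcup_j\mathscr F_j$ is in $\mathrm{PG}_u(\mathscr P)$. Jensen's inequality gives $E\|G_P\|_{\mathscr F_j}\le2^{-j}$, and hence boundedness.

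Let $\mathscr H=\bigcup_{j\le J}\mathscr F_j$ have $k$ elements, and let $\mathscr T=\mathscr F\setminus\mathscr H$. For each $f\in\mathscr H$ within $\rho_P$-distance $\delta$ of some member of $\mathscr T$, fix one such member $g_f$. For every $g\in\mathscr T$,

$$|G_P(f-g)|\le|G_P(f-g_f)|+2\|G_P\|_{\mathscr T}.$$

Including also the pairs within $\mathscr H$ and within $\mathscr T$, we obtain

$$E\|G_P\|_{\mathscr F'(\delta,\rho_P)}\le(k^2+k)\delta+2^{1-J}.$$

Let $\delta\downarrow0$ and then $J\to\infty$. □

Alternative (ii) contradicts (B), and its version for sets contradicts (B′). So it suffices to show that (i) implies (C), and that (i) for sets implies (C′). This also proves the final assertions of both theorems.

Let $N_{tP}$ be a Poisson process with intensity $tP$, realized as a sample of Poisson size $\tau$. We use three standard facts. First, if $\mathscr F$ has envelope $aF$, then

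$$E\|N_{tP}-tP\|_{\mathscr F}\le\sqrt t\,(\beta(\mathscr F)+aM).\tag{3.1}$$

To see this, condition on $\tau$ and use $E\sqrt\tau\le\sqrt t$ and $E|\tau-t|\le\sqrt t$.

Next, let $\Phi$ be a function of the cell counts of $\pi$ that changes by at most $F_B$ when a point is added to $B$. Coupling the two samples gives

$$|E\Phi(N_{nP})-E\Phi(n\mathbb P_n)|\le M\sqrt n.\tag{3.2}$$

Finally, the Poisson Poincaré inequality [Last and Penrose (2017), Chapter 18] gives $\operatorname{Var}\Phi(N_{tP})\le tM^2$. Therefore

$$\Pr\{\Phi(N_{tP})\le y\}\ge\tfrac12\quad\Longrightarrow\quad E\Phi(N_{tP})\le y+M\sqrt{2t}.\tag{3.3}$$

The next comparison drives both inductions.

**Lemma 3.2.** *For $\varepsilon,\delta\in(0,1)$ there is a $\lambda=\lambda(\varepsilon,\delta)\ge2$ with the following property. For any $Q$, $\pi$ and $t>0$, one can couple $W_Q$ and $N_{\delta tQ}$ so that*

$$\sqrt t\,|W_Q(B)|\le\varepsilon+\lambda tQ(B)+N_{\delta tQ}(B)\quad\text{for all }B\in\pi.$$

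**Proof.** Both vectors have independent coordinates, so it suffices to prove stochastic domination in one cell. Put $u=tQ(B)$, which we may assume positive, and take

$$\lambda=\max\{2,\ \varepsilon^{-1}\log(2/(\delta\varepsilon^2))\}.$$

Let $m\ge1$ be an integer. Since $\varepsilon+m-1\ge\varepsilon m$, a standard normal $\xi$ satisfies

$$\Pr\{\sqrt u|\xi|>\varepsilon+\lambda u+m-1\}\le\exp\Big(-\frac{\varepsilon^2m^2}{2u}-\varepsilon\lambda m-\frac{\lambda^2u}2\Big).$$

The inequality $\log y\le y$ gives $\log(m/(\delta u))\le\varepsilon^2m/(2u)+\varepsilon\lambda$. So the right side is at most

$$e^{-u}(\delta u/m)^m\le\Pr\{\mathrm{Poisson}(\delta u)\ge m\}.\qquad\square$$

**Proof that (i) implies (C).** By scaling and monotone convergence, there is a $K_1$ such that

$$\beta(\mathscr F)\le K_1(a+\gamma(\mathscr F))\tag{a}$$

for every $a>0$ and every countable class with envelope $aF$. Choose, in this order,

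$$K_2=3K_1+M+1,\qquad\varepsilon=\frac1{4K_2},\qquad\delta=\frac1{(8K_2)^2},$$

$$\lambda=\lambda(\varepsilon,\delta),\qquad C=8K_2\lambda,\qquad L=8K_2+4M.$$

Fix $\pi$ and ignore the cells with $F_B=0$. Put

$$\Phi_s(x)=\inf_{Q\in\mathscr P}\sum_BF_B(x_B-sQ(B))^+,\qquad d(t)=\sup_{P\in\mathscr P}E\Phi_{Ct}(N_{tP}).$$

We claim that

$$d(t)\le L\sqrt t\quad\text{for all }t>0.\tag{b}$$

For $t\le1$ this follows from $d(t)\le Mt$. It is therefore enough to deduce (b) at $t$ from (b) at $\delta t$.

Set $s=(\lambda+C\delta)t$ and $u=(1+L\sqrt\delta)\sqrt t$. The test class $\mathscr F_t$ is a countable dense subset of the functions $f=\sum_Bf_B1_B$ satisfying

$$\varepsilon\sum_B|f_B|+s\sup_{Q\in\mathscr P}Q|f|+u\max_B\frac{|f_B|}{F_B}\le1.\tag{c}$$

It has envelope $aF$ with $a=1/u\le t^{-1/2}$.

Let $Q,Q'\in\mathscr P$ and $f\in\mathscr F_t$. Couple as in Lemma 3.2 and write $N=N_{\delta tQ}$. Then

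$$\sqrt t\,|W_Q(f)|\le\varepsilon\sum_B|f_B|+\lambda tQ|f|+C\delta tQ'|f|+\frac1u\sum_BF_B\big(N(B)-C\delta tQ'(B)\big)^+.$$

By (c), the first three terms add up to at most $1$. Take the supremum over $f$, the infimum over $Q'$, and expectations. The induction hypothesis yields

$$\sqrt t\,\gamma(\mathscr F_t)\le1+d(\delta t)/u\le2.$$

Also $\|tP\|_{\mathscr F_t}\le t/s\le1$ for $P\in\mathscr P$. So (a) and (3.1) give

$$E\|N_{tP}\|_{\mathscr F_t}\le K_2.\tag{d}$$

We now identify this norm. Let $\mathscr Q$ be the closure of the set of vectors $(Q(B))_B$, $Q\in\mathscr P$. The left side of (c) is the support function of

$$\mathscr U=\{x:\max_B|x_B|\le\varepsilon\}+\{x:|x|\le sq\text{ for some }q\in\mathscr Q\}+\Big\{x:\sum_BF_B|x_B|\le u\Big\},$$

where $|x|\le sq$ is meant coordinatewise. This set is compact and symmetric, and it is convex because $\mathscr P$ is. By the bipolar theorem, $\mathscr U$ is the unit ball of $\|\cdot\|_{\mathscr F_t}$.

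By (d) and Markov's inequality, with probability at least $1/2$ there are $q\in\mathscr Q$ and $r\ge0$ such that $\sum_BF_Br_B\le u$ and

$$N_{tP}(B)\le\tfrac12+2K_2(sq_B+r_B)\quad\text{for all }B.$$

The counts are integers, so in fact $N_{tP}(B)\le4K_2(sq_B+r_B)$. Our constants satisfy $4K_2s\le Ct$. On this event, therefore,

$$\Phi_{Ct}(N_{tP})\le4K_2u=(4K_2+L/2)\sqrt t.$$

By (3.3),

$$d(t)\le(4K_2+L/2+\sqrt2M)\sqrt t\le L\sqrt t.$$

This proves (b). None of the constants depends on $\pi$, so (3.2) gives $\sqrt nD_n(C)\le L+M$. □

**Proof that (i) for sets implies (C′).** Choose

$$L=2K_0+6,\quad\varepsilon=\frac{\varepsilon_0}{6L},\quad\delta=\Big(\frac{\varepsilon_0}{3L}\Big)^2,\quad\lambda=\lambda(\varepsilon,\delta),\quad c=\frac{\varepsilon_0}{3\lambda}.$$

Fix $\pi$ and $u>0$, and define

$$\mathscr B=\{H\in\sigma(\pi):\overline{\mathscr P}(H)\le u\},\qquad Z_{t,P}=\max_{H\in\mathscr B}N_{tP}(H),\qquad m(t)=\sup_{P\in\mathscr P}EZ_{t,P}.$$

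We claim that

$$m(t)\le L\sqrt t\quad\text{whenever }u\sqrt t\le c.\tag{a}$$

This is clear for $t\le1$, since $m(t)\le t$. Suppose that $t>1$, that $u\sqrt t\le c$, and that (a) holds at $\delta t$.

Let $\mathscr C_t$ consist of the members of $\mathscr B$ that are unions of at most $k=\lceil L\sqrt t\rceil$ cells. Since $k\le2L\sqrt t$, Lemma 3.2 gives

$$\sqrt t\,\gamma(\mathscr C_t)\le\varepsilon k+\lambda tu+m(\delta t)\le(2\varepsilon L+\lambda c+L\sqrt\delta)\sqrt t=\varepsilon_0\sqrt t.$$

Thus $\beta(\mathscr C_t)\le K_0$. Any union of cells inside a member of $\mathscr B$ is again in $\mathscr B$. Keeping at most $k$ occupied cells of a maximizing set shows that $\|N_{tP}\|_{\mathscr C_t}\ge Z_{t,P}\wedge k$. By (3.1),

$$E(Z_{t,P}\wedge k)\le(K_0+1)\sqrt t+tu\le(K_0+2)\sqrt t.$$

As $k>2(K_0+2)\sqrt t$, we have $Z_{t,P}\le2(K_0+2)\sqrt t$ with probability at least $1/2$. Now (3.3) proves (a) at $t$.

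Take $u=n^{-1/2}$. The function $m$ is nondecreasing and subadditive, so

$$m(n)\le\lceil c^{-2}\rceil\,m(c^2n)\le\lceil c^{-2}\rceil Lc\sqrt n.$$

Condition (C′) follows from (3.2). □

## 4. Proofs for Section 1: Completion

**Lemma 4.1.** *Let $\mathscr F\in\mathrm{PG}_u(\mathscr P)$ have envelope $F$. Then $\mathscr F\in\mathrm{CLT}_u(\mathscr P)$ provided that*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathscr P}E\|\mathbb X_n^P\|_{\mathscr F'(\delta,e_P)}=0.\tag{4.1}$$

**Proof.** Split $\mathscr F$ into at most $k(\eta)$ pieces of $e_P$-diameter at most $\eta$. From each pair of pieces select, if possible, a pair of functions at $\rho_P$-distance at most $\delta$. Comparison with the selected pairs gives

$$E\|\mathbb X_n^P\|_{\mathscr F'(\delta,\rho_P)}\le k(\eta)^2\delta+2E\|\mathbb X_n^P\|_{\mathscr F'(\eta,e_P)}.$$

This implies (1.3). □

For functions we follow the Gaussian comparison method of Giné and Zinn (1991). The additional step is to make the discarded part of the sample negligible. Write $\mathbb R_n=n^{-1/2}\sum_i\sigma_i\delta_{X_i}$, with independent random signs $\sigma_i$. The usual symmetrization inequalities give

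$$E\|\mathbb X_n^P\|_{\mathscr G}\le2E\|\mathbb R_n\|_{\mathscr G}\le3E\|W_{\mathbb P_n}\|_{\mathscr G}.\tag{4.2}$$

**Lemma 4.2.** *Suppose that $\sqrt nD_n(C)\le L$ for all $n$. Let $\mathscr G$ be finite with envelope $aF$. Suppose that for each $Q\in\mathscr P$ there is a map $\Pi_Q:\mathscr G\to\mathscr G\cup\{0\}$, with at most $k$ nonzero values, such that*

$$E\max_{f\in\mathscr G}|W_Q(f-\Pi_Qf)|\le\theta.$$

*Then, for all $P\in\mathscr P$ and all integers $n,R\ge1$,*

$$E\|W_{\mathbb P_n}\|_{\mathscr G}\le\sqrt{2CR}\,\theta+\frac{2aL}{\sqrt R}+k\Big(E\max_{f\in\mathscr G}\mathbb P_nf^2\Big)^{1/2}.$$

**Proof.** We first show that

$$D_n(CR)\le D_{Rn}(C)\le L/\sqrt{Rn}.\tag{a}$$

Fix $\pi$. Let $y_B$ be the cell counts of a sample of size $Rn$, and let $x_B$ be those of its first $n$ terms. Choose $Q$, as a function of $y$, to nearly attain the infimum for the larger sample. With $0/0=0$,

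$$(x_B-CRnQ(B))^+\le\frac{x_B}{y_B}\,(y_B-CRnQ(B))^+.$$

Since $E(x_B\mid y)=y_B/R$, (a) follows.

We may assume that the functions in $\mathscr G$ are simple. Indeed, truncate them at $\pm m$ and round toward zero to multiples of $1/m$. This does not increase their absolute values. By (1.1), the approximations converge in $L^2(Q)$ uniformly over $Q\in\mathscr P$, so the inequality passes to the limit.

Let $\pi$ be the partition generated by $\mathscr G$. Given the sample, choose $Q$ to nearly attain the infimum in $D_n(CR)$. Let $\nu$ be the restriction of $\mathbb P_n$ to the cells where $\mathbb P_n(B)\le2CRQ(B)$. On every other cell,

$$\sqrt{\mathbb P_n(B)}\le\sqrt n\,\mathbb P_n(B)\le2\sqrt n\,\big(\mathbb P_n(B)-CRQ(B)\big)^+.$$

By (a), these cells contribute at most $2aL/\sqrt R$ to $E\|W_{\mathbb P_n}\|_{\mathscr G}$.

On $\sigma(\pi)$ we have $\nu\le2CRQ$. Conditionally on the sample, Jensen's inequality therefore gives

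$$E\max_f|W_\nu(f-\Pi_Qf)|\le\sqrt{2CR}\,\theta.$$

Since $\nu\le\mathbb P_n$, also $E\max_f|W_\nu(\Pi_Qf)|\le k(\max_f\mathbb P_nf^2)^{1/2}$. Add these bounds and average over the sample. □

**Proof that (C) implies (D) and (A).** Apply Lemma 4.2 to finite subclasses of $\mathscr F$, with $\Pi_Q=0$ and $\theta=\gamma(\mathscr F)$. By (4.2),

$$\beta(\mathscr F)\le2\sup_{n,P}E\|\mathbb R_n\|_{\mathscr F}\le3\sqrt{2CR}\,\gamma(\mathscr F)+6L/\sqrt R.\tag{a}$$

Taking $R=\lceil1/\gamma(\mathscr F)\rceil$ proves (D). If $\gamma(\mathscr F)=0$, let $R\to\infty$ instead.

Now suppose $\mathscr F\in\mathrm{PG}_u(\mathscr P)$. Let $\mathscr G$ be a finite subset of $\mathscr F'(\delta,e_P)$. By (a), $E\|\mathbb R_n\|_{\mathscr G}\le K$, where $K$ does not depend on $n$, $P$, $\delta$ or $\mathscr G$. Symmetrization and the contraction principle for $y\mapsto y^2\wedge T^2$ give

$$E\max_{f\in\mathscr G}\mathbb P_nf^2\le\delta^2+\frac{8TK}{\sqrt n}+4PF^21_{[2F>T]}.\tag{b}$$

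Take $T=n^{1/4}$. By (1.1), the right side tends to $\delta^2$ uniformly in $P$.

For $Q\in\mathscr P$, split $\mathscr F$ into at most $k(\eta)$ pieces of $e_Q$-diameter at most $\eta$. Group the members $f-g$ of $\mathscr G$ by the pieces containing $f$ and $g$. Let $\Pi_Q$ send each group to one of its members. Then Lemma 4.2 applies with $a=2$, $k=k(\eta)^2$ and $\theta=2\omega(\eta)$. By (b) and monotone convergence,

$$\limsup_n\sup_PE\|\mathbb X_n^P\|_{\mathscr F'(\delta,e_P)}\le3\Big\{2\sqrt{2CR}\,\omega(\eta)+\frac{4L}{\sqrt R}+k(\eta)^2\delta\Big\}.$$

Let $\delta\downarrow0$, then $\eta\downarrow0$, then $R\to\infty$. This gives (4.1), and hence (A). □

For sets, Theorem 1.3 shows that a dominating $Q$ need not exist. We instead control the sets that the sample shatters. Let $V_n$ be the largest number of points among $X_1,\dots,X_n$ shattered by a class $\mathscr C$. Let $\Delta_n$ be the number of traces of $\mathscr C$ on the sample.

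**Lemma 4.3.** *Suppose that $\mathscr P$ is convex, that* (C′) *holds, and that $\mathscr C\in\mathrm{PG}_u(\mathscr P)$ is a class of sets. Then*

$$\sup_{P\in\mathscr P}EV_n=o(\sqrt n)\quad\text{and}\quad\sup_{P\in\mathscr P}E\log\Delta_n=o(\sqrt n).$$

**Proof.** Suppose $\sqrt nS_n\le L$ for all $n$. Fix an integer $R\ge1$ and put $c=R^{-3/2}$. Take a finite subclass of $\mathscr C$, let $\pi$ be the partition it generates, and put

$$Z=\max\{n\mathbb P_n(H):H\in\sigma(\pi),\ \overline{\mathscr P}(H)\le c/\sqrt n\}.$$

Consider $R$ independent samples of size $n$, with a maximizing set for each. The union of these sets has upper probability at most $(Rn)^{-1/2}$. Hence $R\,EZ\le RnS_{Rn}$, and so

$$EZ\le L\sqrt{n/R}.\tag{a}$$

Suppose that the subclass shatters $v>8Z$ observations. They lie in distinct cells $B_1,\dots,B_v$. Let $h\in[0,1]^v$ satisfy $\sum_ih_i\ge v/4$. At least $v/8$ coordinates of $h$ are at least $1/8$. The union of the corresponding cells contains more than $Z$ observations, so its upper probability exceeds $c/\sqrt n$. Consequently,

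$$\sup_{Q\in\mathscr P}\sum_ih_iQ(B_i)\ge\frac c{8\sqrt n}.$$

The admissible $h$ form a compact convex set, and $\mathscr P$ is convex. By the minimax theorem, a single $Q\in\mathscr P$ gives mass greater than $c/(9\sqrt n)$ to every union of at least $v/4$ of the cells $B_i$.

By the Varshamov–Gilbert bound, there are at least $e^{v/8}$ subsets of $\{1,\dots,v\}$ whose pairwise symmetric differences have size at least $v/4$. Shattering turns them into members of $\mathscr C$ at pairwise $e_Q$-distance greater than $\frac13\sqrt c\,n^{-1/4}$. In all cases, then, the number $v$ of shattered observations satisfies

$$v\le8Z+8\log k\big(\tfrac13\sqrt c\,n^{-1/4}\big).$$

Combine this with (a) and (1.4), and let the subclass increase to $\mathscr C$. We obtain

$$\limsup_nn^{-1/2}\sup_PEV_n\le8L/\sqrt R.$$

As $R$ is arbitrary, the first assertion follows.

For fixed $P$, the passage from $V_n$ to $\Delta_n$ goes back to Talagrand (1988). We need a uniform version. Regard the traces as vertices of $\{0,1\}^n$, and let $b_i$ count the edges between them in direction $i$. Then $b_i\le\Delta_n/2$. The edge bound of Haussler, Littlestone and Warmuth (1994) states that $\sum_ib_i\le V_n\Delta_n$.

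Deleting the $i$th observation leaves $\Delta_n-b_i$ traces. By exchangeability,

$$E\log\Delta_n-E\log\Delta_{n-1}=-\frac1n\sum_iE\log\Big(1-\frac{b_i}{\Delta_n}\Big)\le\frac2n\,EV_n.$$

Summation proves the second assertion. □

**Proof that (C′) implies (A′).** We split the process at scale $n^{-1/4}$, as in Giné and Zinn (1984). Let $\mathscr C\in\mathrm{PG}_u(\mathscr P)$ and fix $P\in\mathscr P$. Choose a map $\Pi:\mathscr C\to\mathscr C$ with at most $k_n=k(n^{-1/4})$ values and with $e_P(H,\Pi H)\le n^{-1/4}$. By (1.4) and Lemma 4.3,

$$\ell_n\equiv\log(2k_n)+\sup_PE\log\Delta_n=o(\sqrt n).$$

Let $\mathscr D=\{1_H-1_{\Pi H}:H\in\mathscr C\}$ and $s=E\sup_{f\in\mathscr D}\mathbb P_nf^2$. Both $\mathscr D$ and the class of its squares have at most $k_n\Delta_n$ traces, and $f^4=f^2$ on $\mathscr D$. Symmetrization, the subgaussian maximal inequality and the Cauchy–Schwarz inequality give

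$$E\|\mathbb X_n^P\|_{\mathscr D}\le2\sqrt{2\ell_ns},\qquad s\le n^{-1/2}+2\sqrt{2\ell_ns/n}.$$

The second inequality yields $s\le2n^{-1/2}+8\ell_n/n$. Hence

$$E\|\mathbb X_n^P\|_{\mathscr D}\to0\quad\text{uniformly in }P\in\mathscr P.\tag{a}$$

For the remaining part we use a consequence of Bernstein's inequality, generic chaining and the majorizing measure theorem [Talagrand (2005); see also Mendelson and Zinn (2006), Corollary 1.5 and Theorem 1.6]. For every finite class $\mathscr T$ that contains $0$ and is bounded by $1$,

$$E\|\mathbb X_n^P\|_{\mathscr T}\le K\Big(E\|W_P\|_{\mathscr T}+\frac{\log|\mathscr T|}{\sqrt n}\Big),$$

where $K$ is an absolute constant. Apply this to

$$\mathscr T=\{1_{\Pi H}-1_{\Pi H'}:H,H'\in\mathscr C,\ e_P(H,H')\le\delta\}.$$

This class has at most $k_n^2$ members and lies in $\mathscr C'(\delta+2n^{-1/4},e_P)$. Together with (a), this gives

$$\limsup_n\sup_PE\|\mathbb X_n^P\|_{\mathscr C'(\delta,e_P)}\le K\omega(2\delta).$$

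By (1.2) and Lemma 4.1, $\mathscr C\in\mathrm{CLT}_u(\mathscr P)$. □
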